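# Accelerated sequential unconstrained minimization for quantum tomography and positive semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum-likelihood quantum state tomography is the matrix form of the problem solved by the EMML algorithm. Given nonzero positive semidefinite $n\times n$ matrices $A_i$ and positive frequencies $y_i$ that sum to one, we minimize

$$-\sum_i y_i\log \operatorname{tr}(A_iX)$$

over positive semidefinite $X$ of unit trace. The published iteration bounds known to us that hold for all data, and depend only logarithmically on $n$, are of order $1/\epsilon$ for an error $\epsilon$ in the objective. We give a deterministic sequential minimization algorithm that needs

$$O\big(\epsilon^{-3/4}\log^4(2n/\epsilon)\big)$$

iterations, for all $A_i$ and $y_i$. An iteration is one gradient evaluation and a bounded number of $n\times n$ matrix products and eigendecompositions, in exact arithmetic. The bound is a case of a theorem about convex functions on the positive semidefinite cone that satisfy a one-sided growth condition on the gradient and a curvature bound in the factor $U$ of $X=UU^*$. The theorem also gives the exponent $3/4$ for D-optimal design, for a matrix form of the SMART objective and for the semidefinite relaxation of maximum cut. Finally, it solves packing and covering semidefinite programs with $m$ constraints to relative accuracy $\epsilon$ in $O(\epsilon^{-1}\log^6(2mn/\epsilon))$ iterations, whatever their width. The earlier width-independent bounds known to us with logarithmic dependence on $m$ and $n$ are of order $\epsilon^{-3}$.

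## 1. Introduction

In emission tomography the unknown is a nonnegative vector, and the mean values of the data are nonnegative linear functionals of it. In quantum tomography the same is true of a positive semidefinite matrix. In both cases the likelihood has unbounded derivatives, its maximizer often lies on the boundary, and the dimension is large. We therefore want algorithms whose speed does not depend on the conditioning of the problem and depends very little on its size.

Byrne [7] showed that barrier methods, proximal methods and the simultaneous multiplicative algebraic reconstruction technique (SMART) belong to one class of sequential unconstrained minimization algorithms, called SUMMA. He conjectured that a wider theory would contain the expectation maximization maximum likelihood (EMML) algorithm, and he closed by pointing to the slow convergence of methods such as the SMART. Summing the SUMMA inequality, or the weaker one that Byrne and Lee [8] use to cover the EMML, gives an error of order $1/k$ after $k$ steps. The same order is known for matrix forms of the EMML [20, 26]. Smoothness relative to the entropy, which explains the rate of the SMART, does not by itself permit acceleration [1].

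We identify a class of objectives on the positive semidefinite cone, containing the matrix likelihood, for which the order $1/k$ can be beaten. The class is defined by assumptions 1–3 of section 5, which involve a growth exponent $\nu$ and a curvature constant $M$. Theorem 5.1 shows that an error $\epsilon$ is reached in

$$\sqrt M\,\big(\nu+\nu^{1/4}\epsilon^{-3/4}\big)$$

iterations, up to logarithmic factors. For likelihoods $\nu=1$ and $M=2$, which corresponds to an error of order $k^{-4/3}$. For packing and covering semidefinite programs $\nu$ is about $1/\epsilon$ and $M=3$, which gives a width-independent count of order $1/\epsilon$. We do not reach the exponent $1/2$ familiar from Euclidean acceleration, and we do not claim that $3/4$ is optimal.

The method uses a barrier function to keep the negative part of the gradient small at each iterate. The growth condition extends this bound to the whole domain of the next subproblem, so that the part of the subproblem involving the objective is increasing in the semidefinite order. For such a function the substitution $Z=UU^*$, which ordinarily destroys convexity, produces an unconstrained and strongly convex problem.

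We work with real symmetric or complex Hermitian $n\times n$ matrices. The positive definite ones form the set $D$, whose closure is $C$. The factors $U$ and $V$ are arbitrary $n\times n$ matrices. We write $\langle U,V\rangle=\operatorname{Re}\operatorname{tr}(U^*V)$ and $\|U\|^2=\langle U,U\rangle$. Throughout, $0<\epsilon\le1$, an *iteration* has the meaning given in the abstract, and the constants in $O(\cdot)$ are absolute.

We first describe the problems to be solved. We then define the algorithm, prove its convergence and return to each problem in turn. The calculation of a single step is treated in the last section.

## 2. Likelihood and cross-entropy problems (I)

For $i=1,\dots,m$, let $\mathcal P_i(X)=\sum_l J_{il}XJ_{il}^*$, where the $J_{il}$ are $d_i\times n$ matrices and $\mathcal P_i(I)$ is positive definite. Let $y_i>0$, with $\sum_i y_id_i=1$. We want to minimize

$$\mathcal L(X)=-\sum_{i=1}^m y_i\log\det\mathcal P_i(X) \tag{2.1}$$

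over $X$ in $C$ with $\operatorname{tr}X=1$.

### 2.1. Examples of likelihood problems

*2.1.1. Quantum state tomography.* When each $d_i=1$ we have $\mathcal P_i(X)=\langle A_i,X\rangle$ for a nonzero $A_i$ in $C$. If $y_i$ is the observed frequency of the outcome $A_i$, then $\mathcal L$ is the negative log-likelihood per sample [16].

*2.1.2. Emission tomography.* Let $P$ be a nonnegative matrix with unit column sums and no zero row, and let $A_i$ be the diagonal matrix formed from its $i$th row. Then $\mathcal L(X)$ differs by a constant from $\mathrm{KL}(y,Px)$, where $x$ is the diagonal of $X$. This is the EMML objective.

*2.1.3. D-optimal design.* Let $c_1,\dots,c_n$ span $R^d$. With $m=1$, $y_1=1/d$ and $\mathcal P_1(X)=\sum_jX_{jj}c_jc_j^*$, we obtain the normalized D-optimality criterion.

### 2.2. The SMART objective

Let $\mathrm{KL}(s,s')=s\log(s/s')+s'-s$. Suppose that the $A_i$ are nonzero members of $C$ with $\sum_iA_i=I$, and that the $y_i$ are positive and sum to one. The matrix form of the function minimized by the SMART is

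$$\mathcal S(X)=\sum_{i=1}^m\mathrm{KL}(\langle A_i,X\rangle,y_i),\qquad X\in C. \tag{2.2}$$

## 3. Positive semidefinite programs (I)

### 3.1. Packing and covering

Let $A_1,\dots,A_m$ be nonzero members of $C$. The *covering* program, in its usual normal form, is

$$v=\min\{\operatorname{tr}X \mid X\in C,\ \langle A_i,X\rangle\ge1\text{ for all }i\}. \tag{3.1}$$

Its dual is the *packing* program

$$\max\Big\{\sum_iw_i\ \Big|\ w\ge0,\ \sum_iw_iA_i\preceq I\Big\}. \tag{3.2}$$

Feasible $X$ and $w$ satisfy $\sum_iw_i\le\operatorname{tr}X$. The *width* is $v$ times the largest eigenvalue of any $A_i$. It enters the bounds for general first-order methods, and it can be arbitrarily large.

### 3.2. Maximum cut

Let $L$ be the Laplacian of a graph on $n$ vertices, with nonnegative edge weights and no isolated vertex. Up to a constant factor, the semidefinite relaxation of maximum cut is

$$\omega=\max\Big\{\sum_{i,j}L_{ij}v_i^Tv_j\ \Big|\ v_1,\dots,v_n\text{ unit vectors in }R^n\Big\}. \tag{3.3}$$

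## 4. The contracted barrier algorithm

Let $f$ be convex on $C$ and continuously differentiable on $D$. The *contracted barrier algorithm* (CBA) is given $\epsilon$, a starting matrix $X^0$ in $D$, and numbers $\nu\ge1$ and $\Gamma\ge1$, whose roles are explained in section 5.

### 4.1. The parameters and the barrier

Put

$$\tau=\frac18\min\Big\{\frac1\nu,\sqrt{\frac\epsilon\nu}\Big\},\qquad t=1+\tau,\qquad\theta=\frac\tau t,\qquad\alpha_k=\frac{t^k}\Gamma,\qquad a_k=\theta\alpha_k. \tag{4.1}$$

Let $K$ be the first index with $\alpha_K\ge4/\epsilon$. For $1\le k\le K$ we then have

$$\alpha_k=\alpha_{k-1}+a_k,\qquad a_k=ta_{k-1}=\tau\alpha_{k-1}\le4\tau/\epsilon. \tag{4.2}$$

Let $\delta=1/(2K)$ and $q=\max\{40,\,5\log(2nK)\}$. Our barrier function is

$$b(W)=\frac1q\operatorname{tr}\exp\big(q(W^{-1}-I)\big),\qquad W\in D. \tag{4.3}$$

The choice of $q$ gives $b(\tfrac54I)\le\delta$ and $e^{-q}\le\delta$.

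### 4.2. The iterative step

Let $W_0=\tfrac54I$. For $k=1,\dots,K$, define

$$\Phi_k(Z)=\langle W_{k-1},Z\rangle+\alpha_kf\big((1-\theta)X^{k-1}+\theta Z\big),\qquad Z\in C. \tag{4.4}$$

At the $k$th step we find $Z_k$ in $C$ such that $Y_k=\nabla\Phi_k(Z_k)$ lies in $D$ and

$$b(Y_k)+\langle Y_k,Z_k\rangle\le b(W)+\langle W,Z_k\rangle+e^{-q}\qquad\text{for all }W\in D. \tag{4.5}$$

We then set $X^k=(1-\theta)X^{k-1}+\theta Z_k$, which is in $D$. Thus

$$Y_k=W_{k-1}+a_k\nabla f(X^k). \tag{4.6}$$

Finally, we obtain $W_k$ from $Y_k$ by replacing each eigenvalue larger than $\tfrac54$ with $\tfrac54$.

Condition (4.5) implies that $Z_k$ minimizes $\Phi_k(Z)+b^*(-Z)$ to within $e^{-q}$, where $b^*$ is the conjugate of $b$. Section 10 reduces this minimization to a short sequence of unconstrained ones.

## 5. Convergence theorems for the CBA

For $X$ in $D$, let $R(X)=I-\nabla f(X)$, and let $\rho(X)$ be the smallest $r\ge1$ with $R(X)\preceq rI$. For the EMML objective, the diagonal entries of $R(X)$ are the factors by which the EMML step multiplies the unknowns. Our assumptions are as follows.

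**Assumption 1.** The function $f:C\to(-\infty,+\infty]$ is convex, is finite and continuously differentiable on $D$, and has a minimizer $\hat X$ with $\operatorname{tr}\hat X\le1$.

**Assumption 2.** If $X$ and $X'$ are in $D$, $s\ge1$ and $X\preceq sX'$, then $\rho(X')\le s^\nu\rho(X)$.

**Assumption 3.** There is a known $M\ge1$ such that, for each $S$ in $D$, the function
$$U\mapsto f(S+UU^*)-M\rho(S)\|U\|^2$$
is concave.

**Assumption 4.** The starting matrix satisfies $f(X^0)-f(\hat X)\le\Gamma$ and $\rho(X^0)\le\Gamma$.

For $X$ in $C$, define

$$h_k(X)=b(W_k)+\langle W_k,X\rangle,\qquad \ell_k(X)=f(X^k)+\langle\nabla f(X^k),X-X^k\rangle.$$

Then $h_k\ge0$ and $\ell_k\le f$. The $h_k$ take the place of the auxiliary functions of SUMMA.

**Proposition 5.1.** *Suppose that the first $k\le K$ steps have been performed. Then, for all $X$ in $C$,*

$$\alpha_kf(X^k)+h_k(X)\le\alpha_0f(X^0)+\sum_{j=1}^ka_j\ell_j(X)+\tfrac54\operatorname{tr}X+\tfrac32. \tag{5.1}$$

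*In particular,*

$$\alpha_k\big(f(X^k)-f(\hat X)\big)+b(W_k)\le4. \tag{5.2}$$

**Proof.** The function $\ell_j$ is affine and $\alpha_jX^j=\alpha_{j-1}X^{j-1}+a_jZ_j$. Using (4.6), we get

$$\begin{aligned}\alpha_jf(X^j)&=\alpha_{j-1}\ell_j(X^{j-1})+a_j\ell_j(Z_j)\\&\le\alpha_{j-1}f(X^{j-1})+a_j\ell_j(X)+\langle Y_j-W_{j-1},Z_j-X\rangle.\end{aligned}$$

Taking $W=W_{j-1}$ in (4.5) gives

$$\langle Y_j-W_{j-1},Z_j\rangle\le b(W_{j-1})-b(Y_j)+\delta.$$

By construction, $W_j\preceq Y_j$ and $b(W_j)\le b(Y_j)+b(\tfrac54I)$. Hence $h_j(X)\le b(Y_j)+\langle Y_j,X\rangle+\delta$. These three inequalities give

$$\alpha_jf(X^j)+h_j(X)\le\alpha_{j-1}f(X^{j-1})+h_{j-1}(X)+a_j\ell_j(X)+2\delta.$$

We sum over $j$, and use $h_0(X)\le\delta+\tfrac54\operatorname{tr}X$ and $(2K+1)\delta\le\tfrac32$, to obtain (5.1). For (5.2), take $X=\hat X$ and use $\ell_j(\hat X)\le f(\hat X)$ and assumption 4. □

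**Proposition 5.2.** *Suppose that the first $k\le K$ steps have been performed. Then*

$$\tfrac78I\preceq W_k\preceq\tfrac54I,\qquad a_k\big(\rho(X^k)-1\big)\le\tfrac38. \tag{5.3}$$

**Proof.** For $k=0$ we have $W_0=\tfrac54I$ and $a_0\rho(X^0)\le\theta\le\tfrac18$. Let $k\ge1$. Since $b(W_k)\le4$ and $q\ge40$, each eigenvalue of $W_k^{-1}$ is at most $1+q^{-1}\log(4q)\le\tfrac87$. Therefore $Y_k\succeq W_k\succeq\tfrac78I$, and

$$a_k\nabla f(X^k)=Y_k-W_{k-1}\succeq\tfrac78I-\tfrac54I=-\tfrac38I. \qquad □$$

The last inequality is the reason for truncating the eigenvalues. Without truncation, the barrier would control only a sum of gradients.

**Proposition 5.3.** *Let $1\le k\le K$, and suppose that the first $k-1$ steps have been performed. Then $\nabla\Phi_k(Z)\succeq\tfrac14I$ for every $Z$ in $C$. Moreover, $\Phi_k(UU^*)-B\|U\|^2$ is concave in $U$, for $B=2M(1+4\tau/\epsilon)$.*

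**Proof.** Let $S=(1-\theta)X^{k-1}=X^{k-1}/t$, and let $X'\succeq S$. By assumption 2, (4.2) and (5.3),

$$\begin{aligned}a_k\big(\rho(X')-1\big)&\le a_kt^\nu\big(\rho(X^{k-1})-1\big)+a_k(t^\nu-1)\\&\le\tfrac38t^{\nu+1}+\frac{4\tau}\epsilon(t^\nu-1).\end{aligned}$$

Since $\nu\tau\le\tfrac18$, we have $t^{\nu+1}\le e^{1/4}\le\tfrac43$ and $t^\nu-1\le2\nu\tau$. Also $8\nu\tau^2/\epsilon\le\tfrac18$. Thus

$$a_k\big(\rho(X')-1\big)\le\tfrac58. \tag{5.4}$$

With $X'=S+\theta Z$ we conclude that

$$\nabla\Phi_k(Z)=W_{k-1}+a_k\nabla f(X')\succeq\tfrac78I-\tfrac58I=\tfrac14I.$$

Next, apply assumption 3 to $\sqrt\theta\,U$. It shows that the concavity holds whenever $B\ge\tfrac54+Ma_k\rho(S)$. By (5.4), the right side is at most $\tfrac54+M(a_k+\tfrac58)\le2M(1+a_k)$. Now use (4.2). □

These two properties of $\Phi_k$ are what we need to perform the step. The next proposition is proved in section 10, independently of the rest of this section.

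**Proposition 5.4.** *Let $q\ge\max\{40,\log n\}$ and $B\ge1$. Let $\Phi$ be convex and continuously differentiable on a neighborhood of $C$. Suppose that $\nabla\Phi\succeq\tfrac14I$ on $C$ and that $\Phi(UU^*)-B\|U\|^2$ is concave in $U$. Then $O\big(\sqrt B\,q^2(q+\log B)\big)$ iterations suffice to compute $Z$ in $C$ such that $Z$ and $Y=\nabla\Phi(Z)$ satisfy (4.5).*

**Theorem 5.1.** *Under assumptions 1–4, all $K$ steps of the CBA can be performed, and $f(X^K)-f(\hat X)\le\epsilon$. The total number of iterations is*

$$O\Big(\sqrt M\,\big(\nu+\nu^{1/4}\epsilon^{-3/4}\big)\Lambda^4\Big),\qquad\Lambda=\log\frac{2n\nu M\Gamma}\epsilon. \tag{5.5}$$

**Proof.** Propositions 5.3 and 5.4 show, by induction on $k$, that every step can be performed. The error bound follows from (5.2), because $\alpha_K\ge4/\epsilon$.

We have $K=O(\Lambda/\tau)$, and both $q$ and $\log B$ are $O(\Lambda)$. The number of iterations is therefore

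$$O\big(K\sqrt B\,\Lambda^3\big)=O\Big(\sqrt M\,\big(\tau^{-1}+(\tau\epsilon)^{-1/2}\big)\Lambda^4\Big).$$

If $\nu\le1/\epsilon$, then $\tau^{-1}=8\sqrt{\nu/\epsilon}$, and both $\tau^{-1}$ and $(\tau\epsilon)^{-1/2}$ are $O(\nu^{1/4}\epsilon^{-3/4})$. If $\nu\ge1/\epsilon$, then $\tau^{-1}=8\nu$, and both are $O(\nu)$. □

## 6. Likelihood problems (II)

To apply theorem 5.1 to (2.1), we let $f(X)=\operatorname{tr}X+\mathcal L(X)$. When $\operatorname{tr}X=1$ and $s>0$,

$$f(sX)=s-\log s+\mathcal L(X). \tag{6.1}$$

Dividing a matrix by its trace therefore cannot increase $f$. The convex, lower semi-continuous function $\mathcal L$ has a minimizer among the members of $C$ with unit trace, so assumption 1 holds.

Writing $\mathcal P_i^*$ for the adjoint of $\mathcal P_i$, we have

$$R(X)=\sum_iy_i\,\mathcal P_i^*\big(\mathcal P_i(X)^{-1}\big).$$

The maps $\mathcal P_i$ and $\mathcal P_i^*$ preserve order, and inversion reverses it. Thus $X\preceq sX'$ implies $R(X')\preceq sR(X)$, and assumption 2 holds with $\nu=1$.

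**Lemma 6.1.** *Assumption 3 holds with $M=2$.*

**Proof.** Let $X=S+UU^*$, $P_i=\mathcal P_i(X)$ and $H_i=\mathcal P_i(VU^*)$. The second derivative of $U\mapsto f(S+UU^*)$ in the direction $V$ is

$$2\|V\|^2-2\langle R(X),VV^*\rangle+\sum_iy_i\big\|P_i^{-1/2}(H_i+H_i^*)P_i^{-1/2}\big\|^2. \tag{6.2}$$

The first of the block matrices

$$\begin{pmatrix}X&UV^*\\VU^*&VV^*\end{pmatrix},\qquad\begin{pmatrix}P_i&H_i^*\\H_i&\mathcal P_i(VV^*)\end{pmatrix}$$

is positive semidefinite. By the form of $\mathcal P_i$, so is the second. Its Schur complement gives $H_iP_i^{-1}H_i^*\preceq\mathcal P_i(VV^*)$, and so

$$\big\|P_i^{-1/2}H_iP_i^{-1/2}\big\|^2\le\langle P_i^{-1},\mathcal P_i(VV^*)\rangle.$$

The sum in (6.2) is then at most $4\langle R(X),VV^*\rangle$. Since $R(X)\preceq R(S)\preceq\rho(S)I$, the whole of (6.2) is at most $4\rho(S)\|V\|^2$. □

We start from $X^0=I$. Since $\operatorname{tr}R(I)=\sum_iy_id_i=1$, we have $\rho(I)=1$. Since $\hat X\preceq I$, we have $\mathcal L(I)\le\mathcal L(\hat X)$. So assumption 4 holds with $\Gamma=n$. Theorem 5.1 and (6.1) now give the following result.

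**Theorem 6.1.** *For every function $\mathcal L$ of the form (2.1), the matrix $X=X^K/\operatorname{tr}X^K$ satisfies*

$$\mathcal L(X)-\min\{\mathcal L(X')\mid X'\in C,\ \operatorname{tr}X'=1\}\le\epsilon.$$

*It is computed in $O\big(\epsilon^{-3/4}\log^4(2n/\epsilon)\big)$ iterations. This bound does not depend on $m$, on the maps $\mathcal P_i$ or on the data $y_i$.*

The data need not be consistent, and the minimizer need not be unique or of full rank.

## 7. The SMART objective (II)

The gradient of (2.2) is not bounded above, so we modify the function far from its minimizers. Write $p_i=\langle A_i,X\rangle$ and $y_{\min}=\min_iy_i$. Let $f$ be obtained from $\mathcal S$ by continuing each function $\mathrm{KL}(\cdot,y_i)$ along its tangent line beyond the point $3$. Then $0\le f\le\mathcal S$ and $f(0)=1$.

If some $p_i>3$, then $f(X)\ge\mathrm{KL}(3,1)>\tfrac54$. Hence $f=\mathcal S$ on the compact set where $f\le\tfrac54$. The two functions have the same minimizers, and for $\epsilon\le\tfrac14$ an $\epsilon$-minimizer of $f$ is one of $\mathcal S$.

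At a nonzero minimizer, differentiation along its ray and the log-sum inequality give

$$0=\sum_ip_i\log(p_i/y_i)\ge(\operatorname{tr}\hat X)\log\operatorname{tr}\hat X.$$

So assumption 1 holds. We have

$$\nabla f(X)=\sum_iA_i\log\big(\min\{p_i,3\}/y_i\big).$$

If $X\preceq sX'$ and $s\ge1$, then $\nabla f(X')\succeq\nabla f(X)-(\log s)I$. Therefore $\rho(X')\le\rho(X)+\log s\le s\rho(X)$, and we may take $\nu=1$.

For $X=S+UU^*$, the derivative $\dot p_i$ of $p_i$ in the direction $V$ satisfies

$$\dot p_i^{\,2}\le4\langle A_i,UU^*\rangle\langle A_i,VV^*\rangle, \tag{7.1}$$

by the Cauchy–Schwarz inequality. Along any line in the variable $U$, the function $f(S+UU^*)$ is continuously differentiable and piecewise smooth. Its second derivative is at most

$$2\langle\nabla f(X),VV^*\rangle+\sum_i\dot p_i^{\,2}/p_i\le\big(2\log(3/y_{\min})+4\big)\|V\|^2.$$

So assumption 3 holds with $M=2+\log(3/y_{\min})$.

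For $X^0=I/n$ we have $f(X^0)\le\log(1/y_{\min})$. Also $R(X^0)\preceq\sum_i(y_i/p_i)A_i$, a member of $C$ with trace $n$. We may therefore take $\Gamma=n+M$, and we have proved the following.

**Theorem 7.1.** *Let $\mathcal S$ be as in section 2.2, let $M=2+\log(3/y_{\min})$, and let $\epsilon\le\tfrac14$. The CBA minimizes $\mathcal S$ over $C$, to within $\epsilon$, in $O\big(\sqrt M\,\epsilon^{-3/4}\log^4(2nM/\epsilon)\big)$ iterations.*

## 8. Positive semidefinite programs (II)

### 8.1. Packing and covering

Suppose first that $v\le1$ in (3.1) and that $\epsilon\le1/20$. We replace the constraints by a penalty, and minimize

$$f(X)=\operatorname{tr}X+\frac1{\beta m}\sum_{i=1}^m\langle A_i,X\rangle^{-\beta},\qquad\beta=\frac2\epsilon\log\frac m\epsilon. \tag{8.1}$$

Since $m/\epsilon\ge20$, we have $1/\beta\le\epsilon$ and $2\beta m\le(m/\epsilon)^2=e^{\beta\epsilon}$. For this function,

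$$R(X)=\sum_iw_i(X)A_i,\qquad w_i(X)=\frac1m\langle A_i,X\rangle^{-\beta-1}.$$

**Lemma 8.1.** *The function (8.1) satisfies assumptions 1–4 with $\nu=\beta+1$, $M=3$, $X^0=I$ and $\Gamma=n+1$.*

**Proof.** The function is convex and lower semi-continuous, with bounded level sets, so it has a minimizer $\hat X$. Differentiation along the ray through $\hat X$ gives $f(\hat X)=(1+1/\beta)\operatorname{tr}\hat X$. Evaluating $f$ at a solution of (3.1) gives

$$f(\hat X)\le v+1/\beta. \tag{8.2}$$

Hence $\operatorname{tr}\hat X\le1$. Assumption 2 follows from the formula for $R$.

For $s>0$ and $z\ge0$ we have

$$(\beta+1)z(s+z)^{-\beta-2}\le\int_0^z(\beta+1)(s+u)^{-\beta-2}\,du\le s^{-\beta-1}.$$

We apply this with $s=\langle A_i,S\rangle$ and $z=\langle A_i,UU^*\rangle$, and use (7.1). The second derivative of $f(S+UU^*)$ in the direction $V$ is then at most

$$2\|V\|^2+\frac{\beta+1}m\sum_ip_i^{-\beta-2}\dot p_i^{\,2}\le2\|V\|^2+4\langle R(S),VV^*\rangle\le6\rho(S)\|V\|^2.$$

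Finally, $v\le1$ implies that $\operatorname{tr}A_i\ge1$ for each $i$. Thus $f(I)\le n+1$ and $\operatorname{tr}R(I)\le1$, while $f\ge0$. □

**Lemma 8.2.** *Let $v\le1$ and $\epsilon\le1/20$, and apply the CBA to (8.1). Put*

$$X=e^\epsilon X^K,\qquad\bar w=\frac1{\alpha_K}\sum_{k=1}^Ka_kw(X^k),\qquad w=\frac{\bar w}{1+\epsilon}.$$

*Then $X$ is feasible for (3.1), $w$ is feasible for (3.2), $\operatorname{tr}X\le v+4\epsilon$ and $\sum_iw_i\ge v-4\epsilon$.*

**Proof.** By theorem 5.1 and (8.2), $f(X^K)\le v+2\epsilon\le2$. Hence

$$\langle A_i,X^K\rangle^{-\beta}\le2\beta m\le e^{\beta\epsilon},$$

so $X$ is feasible. Also $\operatorname{tr}X\le e^\epsilon(v+2\epsilon)\le v+4\epsilon$. Feasibility gives $f(X^K)\ge\operatorname{tr}X^K\ge e^{-\epsilon}v\ge v-\epsilon$.

From $W_k\preceq W_{k-1}+a_k\nabla f(X^k)$ and (5.3) we get

$$\sum_{k=1}^Ka_k\big(I-R(X^k)\big)\succeq W_K-W_0\succeq-\tfrac38I.$$

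Since $\sum_{k=1}^Ka_k\le\alpha_K$ and $\alpha_K\ge4/\epsilon$, it follows that $\sum_i\bar w_iA_i\preceq(1+\epsilon)I$. So $w$ is feasible.

The weighted arithmetic–geometric mean inequality gives $(1+1/\beta)p^{-\beta}\le p^{-\beta-1}+1/\beta$ for $p>0$. Therefore

$$\ell_k(0)=\frac{1+1/\beta}m\sum_i\langle A_i,X^k\rangle^{-\beta}\le\sum_iw_i(X^k)+\epsilon.$$

Now apply (5.1) to the zero matrix, noting that $\alpha_0f(X^0)\le1$. We find that

$$f(X^K)\le\sum_i\bar w_i+\epsilon+\frac5{2\alpha_K}\le\sum_i\bar w_i+2\epsilon.$$

Thus $\sum_i\bar w_i\ge v-3\epsilon$, and $\sum_iw_i\ge v-4\epsilon$. □

By (5.5), one such run takes $O(\epsilon^{-1}\log^5(2mn/\epsilon))$ iterations. It remains to find the scale of the problem.

**Theorem 8.1.** *Let $A_1,\dots,A_m$ be any nonzero members of $C$, and let $0<\epsilon\le1$. A deterministic algorithm computes $X$ feasible for (3.1) and $w$ feasible for (3.2), with*

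$$\operatorname{tr}X\le(1+\epsilon)\sum_iw_i,$$

*in $O\big(\epsilon^{-1}\log^6(2mn/\epsilon)\big)$ iterations. Each gradient evaluation uses the $A_i$ only to form $m$ inner products and one linear combination.*

**Proof.** Multiply the $A_i$ by a common factor so that $\min_i\operatorname{tr}A_i=n$. Then $I/n$ is feasible, and $\langle A_i,X\rangle\le\operatorname{tr}A_i\operatorname{tr}X$ on $C$. So $1/n\le v\le1$.

Apply lemma 8.2 with accuracy $1/20$. If the resulting $X$ has $\operatorname{tr}X\le\tfrac12$, halve every $A_i$ and repeat. Each halving doubles $v$ and preserves $v\le1$, so there are at most $\log_2n$ of them. When we stop, $v\ge\tfrac12-\tfrac15=\tfrac3{10}$.

Now apply lemma 8.2 with accuracy $\epsilon/40$. We get $\operatorname{tr}X-\sum_iw_i\le\epsilon/5$ and $\sum_iw_i\ge\tfrac15$. Undoing the scaling completes the proof. □

### 8.2. Maximum cut

Here all matrices are real. Scale $L$ so that $\operatorname{tr}L=\tfrac12$. Orthonormal vectors show that $\omega\ge\tfrac12$, and $L\preceq2\operatorname{diag}(L)$ shows that $\omega\le1$. Let the $c_i$ be the columns of $L^{1/2}$. Following Nesterov's reformulation [23], we use

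$$f(X)=\operatorname{tr}X-2\sum_i(c_i^TXc_i)^{1/2}.$$

For $X$ in $D$, let $v_i$ be the unit vector in the direction of $X^{1/2}c_i$. Then

$$f(X)=\|X^{1/2}\|^2-2\Big\langle X^{1/2},\sum_ic_iv_i^T\Big\rangle\ge-\Big\|\sum_ic_iv_i^T\Big\|^2=-\sum_{i,j}L_{ij}v_i^Tv_j. \tag{8.3}$$

Conversely, if the $v_i$ solve (3.3) and $U=\sum_ic_iv_i^T$, then $f(UU^T)\le-\|U\|^2=-\omega$. So $f$ has minimum value $-\omega$, attained at a matrix of trace $\omega\le1$.

The formula $R(X)=\sum_i(c_i^TXc_i)^{-1/2}c_ic_i^T$ gives assumption 2 with $\nu=1$. Each $(c_i^TSc_i+\|U^Tc_i\|^2)^{1/2}$ is convex in $U$, so we may take $M=1$. Since $f(I)\le n$ and $\operatorname{tr}R(I)\le n$, we may take $X^0=I$ and $\Gamma=n+1$. Theorem 5.1, with accuracy $\epsilon/2$, and (8.3) give the following.

**Theorem 8.2.** *For every Laplacian as in section 3.2, unit vectors attaining at least $(1-\epsilon)\omega$ in (3.3) can be computed in $O\big(\epsilon^{-3/4}\log^4(2n/\epsilon)\big)$ iterations.*

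## 9. Related work

### 9.1. Multiplicative algorithms

Lin, Cheng and Li [20] extended the EMML step to quantum tomography and proved the bound $(\log n)/k$ for its averaged iterates. Zhao [26] obtained this rate for a class of problems on symmetric cones, including D-optimal design and the relaxation in section 3.2. Chu and Li [9] give a mirror-descent account of multiplicative methods on the orthant. Theorems 6.1 and 8.2 lower the exponent of $1/\epsilon$ from $1$ to $3/4$, at the price of additional logarithms.

### 9.2. Acceleration with Bregman distances

The condition behind the interior-point algorithm in section 13.2 of [7] is now called relative smoothness [5, 21]. It does not permit acceleration in general [12], or for the entropy in particular [1]. Accelerated Bregman methods [14, 25] improve on $1/k$ under further geometric conditions. We know of no bound for them that is uniform over the problems (2.1) and logarithmic in $n$. In our argument the additional information is assumption 2.

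### 9.3. Width-independent solvers

Jain and Yao [17] solved (3.1) and (3.2) with an iteration count polynomial in $1/\epsilon$ and in the logarithm of the size. Allen-Zhu, Lee and Orecchia [2], and Peng, Tangwongsan and Zhang [24], reduced the dependence on $\epsilon$ to order $\epsilon^{-3}$. Their iterations can be sketched to run in nearly linear time, which we do not claim for ours.

For linear programs, Allen-Zhu and Orecchia [3] reach order $1/\epsilon$ with a randomized, sequential method. Jambulapati and Tian [18] record as open the question whether those two features are necessary. They give deterministic $1/\epsilon$ bounds for related matrix games, with additive error and a Lipschitz constant in the bound. Theorem 8.1 is deterministic, has relative error, processes all constraints simultaneously and does not require the $A_i$ to commute.

### 9.4. Sources of the method

The contraction in (4.4) and the telescoping in proposition 5.1 come from accelerated proximal methods [4, 13]. The closest form is the contracting proximal method of Doikov and Nesterov [11]. Lee and Sun [19] used the trace of the exponential of an inverse as a potential in spectral sparsification. Truncating $W_k$ corresponds to the lower bound on weights used by Herbster and Warmuth [15] in online learning.

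The substitution $Z=UU^*$ is that of Burer and Monteiro [6]. The proof of lemma 10.3 combines the usual linear convergence argument under relative smoothness [21] with the inexact models of Devolder, Glineur and Nesterov [10]. Our contribution is the order bound in propositions 5.2 and 5.3, and its use in section 10 to solve the noncommutative subproblem at a cost proportional to $\sqrt B$.

## 10. Computation

We now prove proposition 5.4. Subscripts in this section count inner steps. For Hermitian $T$ and $T'$, let

$$Q(T)=\exp(q(T-I)),\qquad\psi(T)=\frac1q\operatorname{tr}Q(T),$$

$$D_\psi(T',T)=\psi(T')-\psi(T)-\langle Q(T),T'-T\rangle.$$

Thus $b(W)=\psi(W^{-1})$. For $Q$ and $Q'$ in $D$, let

$$\mathrm{KL}(Q,Q')=\operatorname{tr}(Q\log Q-Q\log Q'+Q'-Q).$$

We shall use several times the identity, valid for $W$ and $Q$ in $D$,

$$\langle W,UU^*\rangle-2\langle Q^{1/2},U\rangle+\langle W^{-1},Q\rangle=\big\|W^{-1/2}(WU-Q^{1/2})\big\|^2. \tag{10.1}$$

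### 10.1. The unconstrained subproblem

For $Q$ in $D$, define

$$F_Q(U)=\Phi(UU^*)-2\langle Q^{1/2},U\rangle.$$

Its gradient is $2(YU-Q^{1/2})$, where $Y=\nabla\Phi(UU^*)$.

We recall the guarantee for Nesterov's method [22, section 2.2]. Let $F$ be $\mu$-strongly convex on a Euclidean space, with $\kappa$-Lipschitz gradient and minimizer $\hat U$. After $j$ gradient evaluations, the method started at zero returns a point $U$ with

$$F(U)-F(\hat U)\le\kappa\|\hat U\|^2\exp\big(-j\sqrt{\mu/\kappa}\big).$$

**Lemma 10.1.** *The function $F_Q$ is $\tfrac12$-strongly convex. If $Q\preceq e^{3q}I$, then $O(\sqrt B\,(q+\log B))$ iterations suffice to find $U$ with*

$$\big\|\nabla\Phi(UU^*)U-Q^{1/2}\big\|^2\le e^{-8q}. \tag{10.2}$$

**Proof.** By the convexity of $\Phi$,

$$\Phi\big((U+V)(U+V)^*\big)\ge\Phi(UU^*)+2\langle YU,V\rangle+\langle Y,VV^*\rangle.$$

The last term is at least $\tfrac14\|V\|^2$, which proves strong convexity. Since $B\|U\|^2-F_Q(U)$ is also convex, $\nabla F_Q$ is $2B$-Lipschitz.

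The minimizer satisfies $\|\hat U\|\le2\|\nabla F_Q(0)\|=4\|Q^{1/2}\|$. Since $n\le e^q$, this gives $\|\hat U\|^2\le16e^{4q}$. After $j$ steps of Nesterov's method, the left side of (10.2) is

$$\tfrac14\|\nabla F_Q(U)\|^2\le B\big(F_Q(U)-F_Q(\hat U)\big)\le32B^2e^{4q}\exp\big(-j/(2\sqrt B)\big). \qquad □$$

### 10.2. The inner iteration

Let $T_0=I$ and $N=\lceil13q(8q+1)\rceil$. For $j=0,\dots,N$, put $Q_j=Q(T_j)$ and find $U_j$ satisfying (10.2) for $Q=Q_j$. Then set

$$Z_j=U_jU_j^*,\qquad Y_j=\nabla\Phi(Z_j),\qquad T_{j+1}=\frac{8q\,T_j+Y_j^{-1}}{8q+1}. \tag{10.3}$$

The output is $Z_N$.

Since $0\prec Y_j^{-1}\preceq4I$, we have $0\preceq T_j\preceq4I$ and $e^{-q}I\preceq Q_j\preceq e^{3q}I$ for every $j$. Lemma 10.1 therefore applies at each step, and the total cost is as stated in proposition 5.4.

To analyze (10.3), define

$$E(Q)=\min_UF_Q(U),\qquad e_j(Q)=\Phi(Z_j)-\langle Y_j,Z_j\rangle-\langle Y_j^{-1},Q\rangle.$$

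The next lemma shows that the affine function $e_j$ approximates $E$ with constants that do not involve $B$.

**Lemma 10.2.** *For every $Q$ in $D$,*

$$e_j(Q)\le E(Q)\le e_j(Q)+8\,\mathrm{KL}(Q,Q_j)+8e^{-8q}.$$

**Proof.** For any $U$, the convexity of $\Phi$ and (10.1) give

$$F_Q(U)\ge\Phi(Z_j)+\langle Y_j,UU^*-Z_j\rangle-2\langle Q^{1/2},U\rangle\ge e_j(Q).$$

For the upper bound, (10.1) and $Y_j^{-1}\preceq4I$ give

$$\begin{aligned}E(Q)\le F_Q(U_j)&=e_j(Q)+\big\|Y_j^{-1/2}(Y_jU_j-Q^{1/2})\big\|^2\\&\le e_j(Q)+8\|Y_jU_j-Q_j^{1/2}\|^2+8\|Q_j^{1/2}-Q^{1/2}\|^2.\end{aligned}$$

Now apply (10.2) and inequality (A.1) of the appendix. □

**Lemma 10.3.** *We have $\|Y_N^{-1}-T_N\|\le36e^{-3q}$.*

**Proof.** Let $\eta(Q)=\operatorname{tr}Q+q^{-1}\operatorname{tr}(Q\log Q-Q)$, and put

$$G_j(Q)=e_j(Q)+\eta(Q)+8\,\mathrm{KL}(Q,Q_j).$$

Equation (10.3) says that $(8+1/q)\log Q_{j+1}=Y_j^{-1}-I+8\log Q_j$. Substituting this into $G_j$ gives

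$$G_j(Q)=G_j(Q_{j+1})+(8+1/q)\,\mathrm{KL}(Q,Q_{j+1}). \tag{10.4}$$

This is the analogue of the identity that places the SMART in the SUMMA class.

Among $Q_1,\dots,Q_{N+1}$, let $\hat Q$ be one for which $E+\eta$ is smallest, and put $r_j=\mathrm{KL}(\hat Q,Q_j)$. For $0\le j\le N$, lemma 10.2 gives

$$G_j(\hat Q)\le(E+\eta)(\hat Q)+8r_j$$

and

$$G_j(Q_{j+1})\ge(E+\eta)(Q_{j+1})-8e^{-8q}\ge(E+\eta)(\hat Q)-8e^{-8q}.$$

Inserting these bounds in (10.4), with $Q=\hat Q$, we obtain

$$r_{j+1}\le\frac{8q}{8q+1}\big(r_j+e^{-8q}\big).$$

Hence $r_j\le e^{-j/(8q+1)}r_0+8qe^{-8q}$. Since $Q_0=I$, we have $r_0\le3qne^{3q}\le e^{5q}$. By the choice of $N$, both $r_N$ and $r_{N+1}$ are at most $(1+8q)e^{-8q}\le e^{-7q}$.

By (A.2), $\log Q_N$ and $\log Q_{N+1}$ both lie within $2e^{-3q}$ of $\log\hat Q$. Thus $\|T_{N+1}-T_N\|\le4e^{-3q}/q$. The lemma follows because $Y_N^{-1}-T_N=(8q+1)(T_{N+1}-T_N)$. □

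### 10.3. Proof of proposition 5.4

We omit the subscript $N$, and put $c=\psi(T)-\langle Q,T\rangle+2\langle Q^{1/2},U\rangle$. For every $W$ in $D$, the definition of $D_\psi$ and (10.1) give

$$b(W)+\langle W,Z\rangle-c=D_\psi(W^{-1},T)+\big\|W^{-1/2}(WU-Q^{1/2})\big\|^2.$$

The right side is always nonnegative. For $W=Y$, inequality (A.3), lemma 10.3 and (10.2) show that it is at most

$$648\,q\,e^{-3q}+4e^{-8q}\le e^{-q}.$$

This proves (4.5). □

### 10.4. Remaining questions

For likelihoods, the CBA solves $O(\epsilon^{-1/2}\log^3(2n/\epsilon))$ unconstrained, strongly convex problems, each with condition number $O(\epsilon^{-1/2})$. The gap between the exponents $1/2$ and $3/4$ comes entirely from solving these by a gradient method. We do not know whether it can be closed when the $A_i$ do not commute. Our constants were chosen to keep the proofs short, and we have not studied rounding errors or practical performance.

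## Appendix: trace inequalities

Let $H$ and $H'$ be Hermitian, with eigenvalues $s_i$ and $s_j'$ and orthonormal eigenvectors $u_i$ and $u_j'$. For real functions $\varphi$ and $\chi$,

$$\operatorname{tr}\big(\varphi(H)\chi(H')\big)=\sum_{i,j}|u_i^*u_j'|^2\,\varphi(s_i)\chi(s_j').$$

A scalar inequality between sums of products $\varphi(s)\chi(s')$ therefore carries over to traces. This is Klein's inequality, and we use three instances of it.

For positive $s$ and $s'$, the bound $\log u\le u-1$ at $u=\sqrt{s'/s}$ gives $(\sqrt s-\sqrt{s'})^2\le\mathrm{KL}(s,s')$. So, for $Q$ and $Q'$ in $D$,

$$\|Q^{1/2}-Q'^{1/2}\|^2\le\mathrm{KL}(Q,Q'). \tag{A.1}$$

For $s,s'\ge e^{-q}$ we have $|\log s-\log s'|\le2e^{q/2}|\sqrt s-\sqrt{s'}|$. So, for $Q,Q'\succeq e^{-q}I$,

$$\|\log Q-\log Q'\|^2\le4e^q\,\mathrm{KL}(Q,Q'). \tag{A.2}$$

The function $q^{-1}e^{q(s-1)}$ is convex, and its second derivative is at most $qe^{3q}$ for $s\le4$. So $D_\psi$ is nonnegative and, for $T,T'\preceq4I$,

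$$D_\psi(T',T)\le\tfrac12qe^{3q}\|T'-T\|^2. \tag{A.3}$$
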